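# Event-Triggered Pinning Impulsive Control with Actuation Delays: A Short Stability Proof and a Corrected Inter-Event Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Astri, Saleem and Zhang gave delay and gain conditions under which event-triggered pinning impulses stabilize a network of Lipschitz nodes. This note proves their stability theorem by one supremum argument, with no induction over impulses. The printed statement needs corrections, which counterexamples show to be unavoidable. Stability is proved on the whole printed range of delays and nonzero gains, with the printed constants when the matrices $K$ and $\Gamma$ commute, and with one constant modified otherwise. The printed inter-event bound can fail for small gains. It is proved on an explicit gain subinterval, and a gain-dependent bound covers the rest.

*Keywords:* Pinning control, Impulsive control, Event-triggered control, Actuation delays, Small-gain argument

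## 1. Introduction

In event-triggered pinning impulsive control, selected nodes of a network receive an impulse whenever their state reaches a decaying threshold. Zhang [3] analyzed this scheme without delay, under a condition on the node dynamics from the pinning literature [4]. Zhang and Braverman [2] allowed a delay between event and impulse for a single system. Astri, Saleem and Zhang [1] treated networks with such a delay. Their difficulty is a feedback loop: a node overshoots its threshold while it waits for an impulse, and the overshoot depends on that of the other nodes.

The proof of [1, Theorem 1], the only one I know of, is an induction over impulses with a first-crossing argument inside each step. It also uses a barrier for the unpinned nodes, two comparison problems, and the intersection of two exponential envelopes.

The proof given here rests on the fact that the estimates scale with the state, while the threshold does not. Let $m\ge1$ be the smallest factor by which the desired bounds must be enlarged to hold on a given time interval. If $m>1$, every bound holds with room to spare, so $m=1$. This handles all nodes and all impulses at once. Bounding a supremum in terms of itself is the classical small-gain device [5], used for event-triggered control in [6]. The elementary estimates in Lemma 1 are adapted from [1] and are proved here in full.

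Theorem 1 of [1] is false as printed, so what is proved here is a corrected statement. There are three corrections.

1. The printed inter-event bound can fail at the lower end of the permitted gain interval (Example 1). It is proved on a subinterval that is nonempty for every admissible delay. An explicit bound exceeding the delay is proved for the other gains.
2. The constant $\gamma=\|K\|$ is valid when $K$ and $\Gamma$ commute, as in the example of [1]. Otherwise stability can fail (Example 2), and $\gamma=\|\Gamma^{-1/2}K\Gamma^{1/2}\|$ can be used instead.
3. For zero delay the printed conditions admit zero gains, that is, no control. This case must be excluded.

Section 2 describes the model, Section 3 contains the theorem and its proof, Section 4 gives the counterexamples, and Section 5 concludes.

*Notation.* The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\otimes$ for the Kronecker product, and $\lambda_{\max}$ for the largest eigenvalue of a symmetric matrix. The initial time is $0$.

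## 2. Preliminaries

Consider $N$ nodes with states $x_i\in\mathbb R^n$, of which the first $l$ are pinned, $1\le l<N$. Between impulses,

$$
\dot x_i=f(t,x_i)+c\sum_{j=1}^N a_{ij}\Gamma x_j,\qquad i=1,\dots,N. \tag{1}
$$

Here $c>0$ and $\Gamma$ is symmetric positive definite. The matrix $A=(a_{ij})$ is symmetric, with nonnegative off-diagonal entries and zero row sums. The function $f$ is continuous, with $f(t,0)=0$.

**Assumption 1.** There is $L\ge0$ with $\|f(t,y)-f(t,z)\|\le L\|y-z\|$ for all $t,y,z$.

**Assumption 2.** There is $\gamma\ge0$ with $z^Tf(t,z)\le\gamma z^T\Gamma z$ for all $t,z$.

**Remark 1.** The second assumption of [1] gives $z^Tf(t,z)\le z^TK\Gamma z$ for a matrix $K$. Substituting $u=\Gamma^{1/2}z$ shows that Assumption 2 then holds with $\gamma=\|\Gamma^{-1/2}K\Gamma^{1/2}\|$. This equals the value $\|K\|$ used in [1] whenever $K\Gamma=\Gamma K$. Commutation is a familiar hypothesis in the literature following [4].

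Put $V_i=\|x_i\|^2$ and $V=\sum_{i=1}^NV_i$. Given $\alpha_i,\beta>0$, gains $d_i$ and a delay $\tau\ge0$, the events and impulses of a pinned node are

$$
t^{(i)}_{k+1}=\inf\{t>t^{(i)}_k+\tau:\ V_i(t)\ge\alpha_ie^{-\beta t}\},\qquad
\Delta x_i(t^{(i)}_k+\tau)=-d_i\,x_i(t^{(i)}_k). \tag{2}
$$

The first event is the first time the threshold is reached. The proof also covers an event imposed at time $0$. For $\tau=0$, the sample in (2) is the value just before the jump.

States are taken right-continuous, as in [2], whereas [1] takes them left-continuous. This affects a sample only if an event falls on the preceding impulse of the same node. Theorem 1 shows that this never happens, so the theorem holds under both conventions.

For $\tau>0$, the events of a node are at least $\tau$ apart. By Assumption 1, the solution then exists for all $t\ge0$ and has finitely many jumps on each bounded interval.

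## 3. Main Results

Let $W=\sum_{i>l}V_i$, and partition $A$ into blocks $A_{11},A_{12},A_{21},A_{22}$ with $A_{11}$ of size $l\times l$. Fix $\mu\in(0,1)$ and $\kappa\ge1$, and set

$$
\hat\alpha=\max_{i\le l}\alpha_i,\qquad \check\alpha=\min_{i\le l}\alpha_i,\qquad a=\max_{i\le l}|a_{ii}|,
$$

$$
\Lambda=\gamma I_{N-l}+cA_{22},\qquad \nu=-\beta-2\lambda_{\max}(\Lambda\otimes\Gamma).
$$

Throughout, assume $\nu>0$, as in [1]. This implies $\Lambda<0$. The constants of [1] are

$$
\begin{aligned}
\eta_0&=\big(2c\|A_{12}\|\|\Gamma\|\,l\sqrt{\kappa\hat\alpha}\,/\nu\big)^2, &
\eta_2&=2\gamma\|\Gamma\|\kappa\hat\alpha+2\sqrt2\,ca\|\Gamma\|\sqrt{\kappa\hat\alpha\eta_1},\\
\eta_1&=l\kappa\hat\alpha+\eta_0, &
\eta_3&=\frac{2}{\beta\sqrt{\mu\check\alpha}}\Big(L\sqrt{\kappa\hat\alpha}+\sqrt2\,ca\|\Gamma\|\sqrt{\eta_1}\Big).
\end{aligned}
$$

They are positive because $A_{12}\ne0$. Indeed, if $A_{12}=0$, then $A_{22}$ has zero row sums and $\gamma\geq 0$ is an eigenvalue of $\Lambda$. Define also

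$$
q=e^{-\beta\tau/2},\quad d_*=(\eta_3+1)(1-q),\quad b_i=\frac{\eta_2}{\alpha_i\beta},\quad
\mu_i=\Big(\frac{1-d_i+\sqrt\mu\,\eta_3(1-q)}{q}\Big)^2 .
$$

The proof uses the normalized quantities

$$
v_i(t)=e^{\beta t}V_i(t)/\alpha_i\quad(i\le l),\qquad w(t)=e^{\beta t}W(t)/\eta_0,
$$

so that the triggering threshold is $v_i=1$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $m\geq1$. Suppose that $w\le m$ and $v_i\le m\kappa$ on $[0,T]$ for all $i\le l$. Then, between impulses in $[0,T]$,*

$$
\dot w\le\tfrac\nu2(m-w), \tag{3}
$$

$$
\dot v_i\le\beta(v_i+mb_i). \tag{4}
$$

*Moreover, if $\tau>0$, $d_i\le1$, and $s\le T-\tau$ is an event time of node $i$ with $v_i(s)\le m$, then*

$$
v_i(s+\tau)\le m\mu_i. \tag{5}
$$

*Proof.* The hypothesis gives $V_i\le m\kappa\hat\alpha e^{-\beta t}$ for $i\le l$, and $V\le m\eta_1e^{-\beta t}$.

Let $\tilde x$ and $\bar x$ stack the pinned and unpinned states. Then $\|\tilde x\|\le l\sqrt{m\kappa\hat\alpha}\,e^{-\beta t/2}$. By Assumption 2 and $\|A_{21}\|=\|A_{12}\|$,

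$$
\dot W\le2\bar x^T(\Lambda\otimes\Gamma)\bar x+2c\,\bar x^T(A_{21}\otimes\Gamma)\tilde x
\le-(\beta+\nu)W+\nu\sqrt{m\eta_0W}\,e^{-\beta t/2}.
$$

Hence $\dot w\le\nu(\sqrt{mw}-w)\le\frac\nu2(m-w)$, which is (3).

For $i\le l$ we have $\sum_ja_{ij}^2\le2a^2$. By Cauchy–Schwarz, the coupling term in (1) therefore has norm at most $\sqrt2\,ca\|\Gamma\|\sqrt V$. Assumptions 2 and 1, respectively, now give

$$
\dot V_i\le m\eta_2e^{-\beta t},\qquad
\|\dot x_i\|\le\tfrac\beta2\,\eta_3\sqrt{m\mu\alpha_i}\,e^{-\beta t/2}.
$$

The first inequality is (4). The second yields

$$
\|x_i(s+\tau)\|=\Big\|(1-d_i)x_i(s)+\int_s^{s+\tau}\dot x_i\,dt\Big\|
\le\sqrt{m\alpha_i}\,e^{-\beta s/2}\big(1-d_i+\sqrt\mu\,\eta_3(1-q)\big),
$$

which is (5). ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\mu\in(0,1)$, $\kappa\ge1$ and $\nu>0$. Suppose that $W(0)\le\eta_0$,*

$$
0\le\tau\le\min\Big\{\frac1\beta\ln\frac{\kappa\check\alpha\beta+\eta_2}{\check\alpha\beta+\eta_2},\ \frac2\beta\ln\frac{\eta_3+1}{\eta_3}\Big\}, \tag{6}
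$$

*and, for every $i\le l$,*

$$
V_i(0)<\alpha_i,\qquad d_*\le d_i\le1,\qquad d_i>0. \tag{7}
$$

*Then the following hold.*

*(i) For all $t\ge0$, $V_i(t)\le\kappa\alpha_ie^{-\beta t}$ for $i\le l$, and $V(t)\le\eta_1e^{-\beta t}$. The zero solution of (1)–(2) is asymptotically stable.*

*(ii) Each $\mu_i<1$, and Zeno behavior is excluded by*

$$
t^{(i)}_{k+1}-t^{(i)}_k\ge\tau+\frac1\beta\ln\frac{\alpha_i\beta+\eta_2}{\mu_i\alpha_i\beta+\eta_2}>\tau. \tag{8}
$$

*(iii) If $d_i\ge1-\sqrt\mu\,(1-d_*)$, then node $i$ satisfies the bound printed in [1]:*

$$
t^{(i)}_{k+1}-t^{(i)}_k\ge\tau+\frac1\beta\ln\frac{\alpha_i\beta+\eta_2}{\mu\alpha_i\beta+\eta_2}. \tag{9}
$$

The delay and gain ranges are those of [1], apart from $d_i>0$, which is automatic when $\tau>0$. The initial condition is weaker than the condition $V_i(0)<\mu\alpha_i$ of [1]. The second bound in (6) says exactly that $d_*\le1$, so the gain interval in (iii) is never empty.

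*Proof.* Since $(\kappa+b)/(1+b)$ is nonincreasing in $b\geq0$, the first bound in (6) gives

$$
(1+b_i)e^{\beta\tau}\le\kappa+b_i. \tag{10}
$$

Suppose first that $\tau>0$. By (7), $0\le1-d_i\le1-d_*=q-\eta_3(1-q)$. As $\sqrt\mu<1$, this gives $\mu_i<1$.

*Decay.* Fix $T>0$. Let $m$ be the smallest number in $[1,\infty)$ such that, for every $i\le l$,

$$
v_i\le m\ \text{ at the events of node } i \text{ in }[0,T],\qquad
v_i\le m\kappa\ \text{ and }\ w\le m\ \text{ on }[0,T]. \tag{11}
$$

It exists because the solution is bounded on $[0,T]$, and Lemma 1 applies with this $m$. Suppose $m>1$. Then each bound in (11) can be improved.

- At an event $s$ of node $i$, either $v_i(s)\le1$, or $s$ is the execution time of the preceding impulse and (5) applies. So $v_i(s)\le m'$, where $m'=\max\{1,m\mu_1,\dots,m\mu_l\}<m$.

- Outside the delay intervals $[s,s+\tau)$ of node $i$, the trigger gives $v_i\le1<m\kappa$. Inside such an interval, (4) and (10) give
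$$
v_i(t)\le(m'+mb_i)e^{\beta\tau}-mb_i\le m\kappa-(m-m').
$$

- Since $w$ is continuous and $w(0)\le1$, (3) gives $w(t)\le m-(m-1)e^{-\nu T/2}$.

Thus (11) holds with a smaller $m$, a contradiction. Hence $m=1$ for every $T$, which proves the bounds in (i).

*Inter-event times.* By (5) with $m=1$, we have $v_i(t_k^{(i)}+\tau)\le\mu_i<1$. The next event, if there is one, therefore occurs a time $h>0$ after this impulse, with $v_i=1$. Integrating (4) gives

$$
1+b_i\le(\mu_i+b_i)e^{\beta h},
$$

which is (8). Part (iii) follows from the identity

$$
q\,(\sqrt{\mu_i}-\sqrt\mu)=1-d_i-\sqrt\mu\,(1-d_*).
$$

*Zero delay.* If $\tau=0$, each impulse multiplies $v_i$ by $\mu_i=(1-d_i)^2<1$. The solution thus exists, with $v_i\le1$, up to the first accumulation point $T^*\le\infty$ of the events. For $T<T^*$, the third item above gives $m=1$. Then (8) and (9) follow as before, and (8) forces $T^*=\infty$.

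*Stability.* As in [2], a small solution needs a long time to reach the threshold. Given $\varepsilon>0$, choose $T$ with $\eta_1e^{-\beta T}<\varepsilon$. Consider (1) with no impulses, except those from events imposed at time $0$, if any. By Assumption 1 and Gronwall's inequality, its solution satisfies

$$
V<\min\{\varepsilon,\check\alpha e^{-\beta T}\}\quad\text{on }[0,T]
$$

whenever $V(0)$ is small enough. It reaches no threshold on $[0,T]$, so it is the closed-loop solution there. Small initial states also satisfy the hypotheses of the theorem, so $V(t)\le\eta_1e^{-\beta t}<\varepsilon$ for $t\ge T$. This proves stability, and the decay bound gives attractivity. ∎

The difference between (8) and (9) comes from one step. The post-impulse estimate in [1] bounds the sampled state by $\sqrt{\mu\alpha_i}\,e^{-\beta s/2}$, although its norm at a threshold crossing $s$ is $\sqrt{\alpha_i}\,e^{-\beta s/2}$. The estimate therefore gives the reset level $\mu_i$ rather than $\mu$. Stability needs only $\mu_i<1$.

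## 4. Numerical Examples

Both examples use $l=1$, $c=2$, $\alpha_1=\beta=1$, $\kappa=2$ and $\mu=1/4$. They satisfy every hypothesis of [1, Theorem 1] and can be checked by hand.

**Example 1 (the bound (9) can fail for small gains).** Let $n=1$, $N=2$, $a_{12}=1$, $f(t,z)=z$ and $\Gamma=K=L=\gamma=1$. Then $\Lambda=-1$, $\nu=1$, and

$$
\eta_0=32,\qquad\eta_1=34,\qquad\eta_2=4+8\sqrt{34}<51,\qquad\eta_3=4\sqrt2+16\sqrt{17}<72.
$$

Both bounds in (6) exceed $0.01$. Take $\tau=10^{-5}$, $d_1=d_*<4\cdot10^{-4}$ and $x_1(0)=x_2(0)=1/4$.

The function $S=e^{-t}(x_1+x_2)$ is constant between impulses, and $S(0)=1/2$. Each sample has modulus at most $1$, so each impulse changes $S$ by at most $d_1$. Theorem 1(i) gives $|S(3)|\le\sqrt{68}\,e^{-9/2}<1/4$. Hence $[0,3]$ contains more than $1/(4d_1)>625$ events, and two of them are less than $0.005$ apart. The right-hand side of (9), however, exceeds $\ln(52/51.25)>0.014$.

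As $\tau\to0$ with $d_1=d_*$, the same count shows that the shortest inter-event time is $O(\tau)$. So no positive bound independent of $\tau$ holds on the whole gain interval. At $\tau=d_1=0$, which [1] permits, there is no control and $x_1+x_2$ grows like $e^t$.

**Example 2 (the choice $\gamma=\|K\|$ can fail).** Let $n=2$, $N=3$, $a_{12}=a_{13}=1$, $a_{23}=0$, and

$$
\Gamma=\begin{pmatrix}1&0\\0&20\end{pmatrix},\qquad
K=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
f(t,z)=\begin{pmatrix}0&10\\10&0\end{pmatrix}z .
$$

The map $f$ is linear and $z^Tf(t,z)=z^TK\Gamma z$, so both assumptions of [1] hold. Taking $\gamma=\|K\|=1$ gives $\Lambda=-I_2$ and $\nu=1$. The remaining hypotheses hold for $d_1=1$, small $\tau>0$ and small initial states.

The subspace $\{x_1=0,\ x_3=-x_2\}$ is invariant, and no nonzero impulse occurs on it. There,

$$
\dot x_2=\begin{pmatrix}-2&10\\10&-40\end{pmatrix}x_2 .
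$$

This matrix has determinant $-20$, hence a positive eigenvalue. The zero solution is unstable.

## 5. Conclusion

Under Assumptions 1 and 2 and the spectral condition $\nu>0$, three scalar estimates and one extremal constant prove asymptotic stability for all the delays and nonzero gains allowed in [1]. They also give the inter-event bound (8) on that whole range, and the printed bound (9) when $d_i\ge1-\sqrt\mu\,(1-d_*)$. Example 1 shows that (9) needs some restriction on the gains. The weakest such restriction is not determined here.
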